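# Regularized Data Fitting Beyond the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching algorithms for regularized data fitting take input-sparsity time plus a polynomial in the statistical dimension, which can be as large as the dimension of the matrix. We show that the second term can be replaced by a smaller one, and often removed. Fix $c>3$. For every matrix $A$ and every $k\ge0$, we construct a matrix that is within $\varepsilon\|A-A_k\|$ of $A$ in all orthogonally invariant norms at once, up to a negligible term. Its ridge regression problems can be solved for every weight in $\tilde O(\mathrm{nnz}(A)+k^c)\,\mathrm{poly}(1/\varepsilon)$ time. As a result, $\min_{Y,X}\|YX-A\|_F^2+\lambda\|Y\|_F^2+\lambda\|X\|_F^2$ can be solved to relative error $\varepsilon$ in $\tilde O(\mathrm{nnz}(A))\,\mathrm{poly}(1/\varepsilon)$ time, whatever the rank of the solution, with $Y$ and $X$ returned as operators. In the same time, matrix approximation with any invariant norms as loss and regularizer reduces to a problem on vectors. We also solve ridge regression on $A$ itself to high precision in $\tilde O(\mathrm{nnz}(A)+k^c)$ time, where $k$ counts only the singular values above $\sqrt\lambda$.

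## 1 Introduction

Regularization makes a fitted model more stable, and it can also make the model cheaper to compute. Avron, Clarkson and Woodruff [ACW17] made the second effect precise. For several ridge-regularized problems they replaced the rank, in the size of the sketch, by the *statistical dimension*
$$\mathrm{sd}_\lambda(A)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$
They also treated general orthogonally invariant regularizers, by sketching when the loss is the Frobenius norm and by a full singular value decomposition for other Schatten norms.

These algorithms take input-sparsity time only when the statistical dimension, or the rank of the solution, is small. Noise is enough to prevent this. If half of the $d$ singular values equal $\sqrt\lambda/2$, then $\mathrm{sd}_\lambda(A)\ge d/10$.

This paper shows that the running time need not grow with the statistical dimension. We use a hierarchy of random submatrices in place of a single sketch. The smaller submatrices are visited more often, but they lose nonzero entries faster than the number of visits grows.

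### 1.1 Results

Throughout, $A\in\mathbb R^{n\times d}$ is scaled so that $\|A\|_F=1$, its best rank-$k$ approximation is $A_k$, and $c>3$ is any fixed constant. The notation $\tilde O$ hides powers of $\log(nd/\varepsilon\delta)$, and of $\log(1/\lambda)$ for a small ridge weight $\lambda$. All algorithms succeed with high probability.

The solution of a matrix problem may have $nd$ nonzero entries even when $A$ is sparse. We therefore return it as a *circuit*, a straight-line program that multiplies the solution, or its transpose, by any vector. Our time bounds cover both building the circuit and running it once.

#### 1.1.1 Ridge Regression

Let $k_\lambda$ be the number of singular values with $\sigma_i^2>\lambda$. Always $k_\lambda\le2\,\mathrm{sd}_\lambda(A)$, but singular values below the threshold contribute nothing to $k_\lambda$.

**Theorem 1** (Less detailed version of Cor. 9 and Thm. 22). *A $(1+\varepsilon)$-approximate minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ can be found in $\tilde O(\mathrm{nnz}(A)+k_\lambda^c)$ time. In $\varepsilon^{-2}$ times as long, $\mathrm{sd}_\lambda(A)$ can be estimated to relative error $\varepsilon$.*

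The closest earlier work is by Dereziński and Sidford [DS25], who build on [DMY25]. They solve regression problems with $k$ outlying singular values in $\tilde O(\mathrm{nnz}(A)+d^2+k^\omega)$ time, where $\omega$ is the matrix multiplication exponent. Conjugate gradients takes $\tilde O(k\cdot\mathrm{nnz}(A))$ time [AL86]. Theorem 1 removes both the term $d^2$ and the factor $k$, at the price of a larger power of $k$. For a square matrix with $d^{1.1}$ nonzeros and $k=d^{0.3}$, the three exponents are $2$, $1.4$ and $1.1$. The estimator of [ACW17] gives a constant factor and needs $\mathrm{sd}_\lambda(A)\le(n+d)^{1/3}$.

Our recursion follows [DS25] in alternating between a matrix and its transpose while raising the regularization. We sample by ridge leverage scores [AM15], found by lowering the regularization gradually as in [KLM+14]. The new step is a bound on the number of entries that survive sampling on both sides.

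#### 1.1.2 The Regularization Path

Theorem 1 is of no use for weights far below $\sigma_{k+1}^2$. Our main theorem says that all weights become tractable after a small change to the matrix.

**Theorem 2** (Less detailed version of Thm. 18). *Given $k\ge0$, we can construct an implicit matrix $\tilde A$, with $\tilde O(n+d)$ rows and columns, such that*
$$\left\|\tilde A-\begin{bmatrix}A&0\\0&0\end{bmatrix}\right\|_g\le\varepsilon\|A-A_k\|_g+\delta$$
*for every orthogonally invariant norm $\|\cdot\|_g$. The construction takes $\tilde O(\mathrm{nnz}(A)+k^c)\,\mathrm{poly}(1/\varepsilon)$ time. So does applying $\tilde A$, or $(\tilde A^\top\tilde A+\lambda I)^{-1}$ for any $\lambda\in[\delta,1/\delta]$, to high precision.*

Nothing is assumed about the spectrum or the sparsity pattern. The proof has three steps.

1. We solve ridge regression for *flat* matrices, whose leverage scores are uniformly small at each scale, using random principal submatrices.
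2. We make any matrix flat by scaling down a few rows and columns.
3. We telescope over the scales, and embed the resulting pieces in a block diagonal matrix multiplied on each side by a well-conditioned one.

Several ingredients have precedents. The first step uses a two-grid iteration like those for Nyström's method [Atk73], and random principal submatrices were used to estimate eigenvalues in [BDD+23]. Lowering leverage scores by reweighting rows is due to [CLM+15], and our contraction argument is modeled on the one for Lewis weights [CP15]. Diagonal matrices with well-conditioned outer factors are central to [DGE+99].

#### 1.1.3 Ridge Low-rank Approximation

**Theorem 3** (Less detailed version of Thm. 21). *In $\tilde O(\mathrm{nnz}(A))\,\mathrm{poly}(1/\varepsilon)$ time we can construct circuits for a $(1+\varepsilon)$-approximate minimizer of*
$$\|YX-A\|_F^2+\lambda\|Y\|_F^2+\lambda\|X\|_F^2$$
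*over factors of unrestricted inner dimension.*

This is trace-norm regularization, whose exact solution is singular value thresholding. To reach the same optimum, the algorithm of [ACW17] needs its rank parameter to be as large as the rank of a near-optimal solution, which can be $\Omega(\min\{n,d\})$.

As $\lambda\to0$, the optimal value divided by $2\lambda$ tends to the trace norm of $A$. Estimating that number was studied in [MNS+18], and [DS25] does so in $\tilde O(\mathrm{nnz}(A)+d^2)\,\mathrm{poly}(1/\varepsilon)$ time. Our concern here is the minimizer.

#### 1.1.4 General Regularization

**Theorem 4** (Implied by Thm. 19). *Let $\|\cdot\|_g$ and $\|\cdot\|_h$ be orthogonally invariant norms. Using $\tilde O(\mathrm{nnz}(A))\,\mathrm{poly}(1/\varepsilon)$ time and one solution of the same problem for vectors, we can construct a circuit that computes, to within $\delta$, a matrix $Z$ with*
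$$\|A-Z\|_g+\lambda\|Z\|_h\le(1+\varepsilon)\min_{Z^*}\big(\|A-Z^*\|_g+\lambda\|Z^*\|_h\big)+\delta .$$
*If $Z^*$ is restricted to rank $k$, then with $\mathrm{nnz}(A)+k^c$ in place of $\mathrm{nnz}(A)$ we obtain $Z$ of rank $O(k/\varepsilon)$.*

Loss and regularizer are controlled separately, so powers of norms are covered too. For the spectral loss the rank can be $(1+\varepsilon)k$. The proof divides the spectrum of $\tilde A$ into soft windows built from ridge regression, an idea from [FMMS16, MNS+18].

Earlier algorithms for Schatten losses without a regularizer return explicit factors of rank exactly $k$. They use at least $k$ products with $A$ [MM15, BCW22], or have a term superlinear in the dimension for Schatten $p$-norms with $p>2$ [LW20]. We avoid both costs, but our output is implicit and its rank is relaxed.

We do not know whether the rank can be made exact, or whether $k^c$ can be lowered to $k^\omega$. The hidden powers of the logarithm are large, and we have not tried to reduce them.

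### 1.2 Basic Definitions and Notation

We assume that $A$ has no zero rows or columns, and put $m=\mathrm{nnz}(A)$ and $N=n+d\le2m$. Singular values are listed in decreasing order and padded with zeros. We write $\|M\|$ for the spectral norm and $|M|=(M^\top M)^{1/2}$. A scalar added to a matrix means that multiple of the identity. The relation $B\approx_\kappa B'$ means $\kappa^{-1}B'\preceq B\preceq\kappa B'$. Real arithmetic and elementary scalar functions have unit cost.

Let $\varepsilon,\delta\in(0,1/4]$ and $L=\log(N/\varepsilon\delta)$. The letter $C$ denotes a sufficiently large constant. A quantity is *negligible* if it can be made at most $e^{-CL}$, for any desired $C$, by adjusting hidden factors. Each randomized step fails with negligible probability, and we take a union bound over all steps.

Put $\beta=(c-2)/(c-1)\in(1/2,1)$. By the weighted AM–GM inequality,
$$k^{2-\beta}m^\beta\le m+k^c,\qquad k^{4-2\beta}m^{2\beta-1}\le m+k^c. \tag{1}$$

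An *invariant norm* $\|\cdot\|_g$ is a symmetric gauge function on finitely supported sequences, with value 1 on $(1,0,\dots)$. We apply it to vectors, and to matrices through their singular values. We use three standard facts [Bha97].

- **(N1)** For nonnegative vectors, the following are equivalent: $\|x\|_g\le\|y\|_g$ for all $g$; for each $i$, the $i$ largest entries of $x$ sum to at most those of $y$; and $x=Sy$ for a doubly substochastic matrix $S$.
- **(N2)** $\|\sigma(M)-\sigma(M')\|_g\le\|M-M'\|_g$. In particular $\|A-A_k\|_g\le\|A-Z\|_g$ if $\operatorname{rank}Z\le k$.
- **(N3)** $\sigma_i(PMQ)\le\|P\|\,\|Q\|\,\sigma_i(M)$.

**Definition 5** (Circuits and solvers). A *circuit* is a straight-line program of additions and multiplications by constants. Its *size* counts operations, inputs and outputs. A *solver* for $(A,t)$ is a circuit for a symmetric matrix $M\approx_2(A^\top A+t^2)^{-1}$. Solvers omit the zero columns of $A$, on which the caller multiplies by $t^{-2}$.

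Reversing a circuit gives one for the transpose, of the same size up to a constant factor [BCS97]. The *ridge leverage score* of row $a_i$ of $A$ is
$$\ell_i(A,t)=a_i^\top(A^\top A+t^2)^{-1}a_i=\big[AA^\top(AA^\top+t^2)^{-1}\big]_{ii}.$$

## 2 Ridge Regression

We begin with two standard tools. In the first, each *use* of a circuit comes with $O(\mathrm{nnz}(A))$ further operations.

**Lemma 6.** *Let $A$ be any matrix with $\|A\|\le e^{O(L)}t$, and let $B=A^\top A+t^2$.*

*(a) If a circuit computes a symmetric $M$ with $\kappa^{-1}B^{-1}\preceq M\preceq B^{-1}$, then $O(\sqrt\kappa\log(2/\zeta))$ uses of it give a symmetric $M'\approx_{1+\zeta}B^{-1}$.*

*(b) $O(L)$ uses of a solver for $(A,t)$ give a solver for $(A^\top,t)$.*

*(c) For $\zeta\ge e^{-O(L)}$, $\tilde O(\zeta^{-2})$ uses of a solver for $(A,t)$ give all $\ell_i(A,t)$ to relative error $\zeta$.*

**Proof.** Part (a) is the preconditioned Chebyshev iteration. Its output is $p(MB)M$ for a polynomial $p$.

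For (b), substitute $M'$ into $(AA^\top+t^2)^{-1}=t^{-2}(I-AB^{-1}A^\top)$. The error is at most $\zeta/t^2$, so $\zeta=e^{-O(L)}$ suffices.

For (c), the vector $\left[\begin{smallmatrix}A\\ tI\end{smallmatrix}\right]M'a_i$ has squared length $a_i^\top M'BM'a_i=(1\pm O(\zeta))\ell_i$. As in [SS11], we estimate all these lengths by multiplying on the left by a Gaussian matrix with $O(L/\zeta^2)$ rows. ∎

**Lemma 7.** *Let $F$ have rows $f_i$, at most $e^{O(L)}$ columns, and $\|F\|\le1$. Let $P$ be diagonal with independent entries, where $P_{ii}=1/\alpha_i$ with probability $\alpha_i\ge\min\{1,CL\|f_i\|^2\}$ and $P_{ii}=0$ otherwise. Then with high probability $\|F^\top(P-I)F\|\le1/8$.*

**Proof.** The summands $(P_{ii}-1)f_if_i^\top$ have mean zero and norm at most $1/(CL)$. Their variances sum to at most $I/(CL)$. Apply the matrix Bernstein inequality [Tro12]. ∎

Taking $F=A(A^\top A+s^2)^{-1/2}$ shows that if $\alpha_i\ge\min\{1,CL\,\ell_i(A,s)\}$, then $A^\top PA+s^2\approx_2A^\top A+s^2$.

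### 2.1 Few large singular values

**Theorem 8.** *Let $A$ be any matrix with $m$ nonzeros and at most $k\ge1$ singular values above $t$. Suppose $\|A\|\le\Lambda t$ for a given $1\le\Lambda\le e^{O(L)}$. In $\tilde O(m+k^c)$ time we can construct a solver for $(A,t)$ of size $\tilde O(m+k^{2-\beta}m^\beta)$.*

**Proof.** We may assume $k\le N$. Since $\beta>1/2$, we can choose $r=\mathrm{poly}(L)\ge2$ so that $\rho=CL^2/r^2$ satisfies
$$\rho\le1/2,\qquad CrL^2\le\rho^{-\beta},\qquad CL\le\rho^{-(2\beta-1)}.$$
If $N\le3CL^2k$, invert directly. This takes time $\tilde O(k^3)$ and gives size $\tilde O(k^2)$.

Otherwise, build solvers for $(A,u)$ at the $O(L)$ scales $u=2^it$, in decreasing order. At the first scale, which is at least $\Lambda t$, the matrix $u^{-2}I$ is a solver. Each later solver is built as follows. The preceding solver is used only to compute sampling probabilities, and is not part of the new circuit.

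*Sampling.* Put $s=ru$. Use the preceding solver and Lemma 6 to estimate the scores $\ell_i(A,s)$ within a factor of 2. Sample rows by Lemma 7, obtaining $\hat A=P^{1/2}A$. The preceding solver also preconditions $\hat A^\top\hat A+s^2$, so we can estimate the scores $\ell_j(\hat A^\top,s)$ and sample columns. This gives $A'$ with
$$\hat A^\top\hat A+s^2\approx_2A^\top A+s^2,\qquad A'A'^\top+s^2\approx_2\hat A\hat A^\top+s^2.$$
It follows that $\sigma_i(A')^2\le4\sigma_i(A)^2+3s^2$. Hence $\sigma_{k+1}(A')\le2s$ and $\|A'\|\le2s\Lambda$, so $(A',2s)$ satisfies the hypotheses of the theorem.

*Surviving entries.* Let $U_k,V_k$ hold the top $k$ singular vectors of $A$. Let $\tau_i$ and $\tau'_j$ be their squared row lengths; each family sums to at most $k$. Since $\sigma_{k+1}(A)\le u$, row $i$ is kept with probability
$$\alpha_i=O(L)(\tau_i+r^{-2}).$$
For columns, choose $v=V_kV_k^\top e_j$ in the identity below:
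$$\ell_j(\hat A^\top,s)=\min_v\big\{\|v\|^2+s^{-2}\|\hat A(e_j-v)\|^2\big\}\le\tau'_j+s^{-2}\|P^{1/2}(A-A_k)e_j\|^2.$$
The last term has expectation at most $r^{-2}$. Entry $(i,j)$ therefore survives with probability
$$O(L)(\alpha_i\tau'_j+r^{-2})=O(L^2)(\tau_i\tau'_j+r^{-2}).$$
Sum this over the nonzero entries, and sum the sampling probabilities over rows and columns. By Markov's inequality, with probability at least $1/2$ the parameters of $A'$ satisfy
$$m'\le CL^2k^2+\rho m,\qquad N'\le CL^2k+\rho N. \tag{2}$$
Resample until (2) holds.

*Recursion.* Build a solver for $(A',2s)$ recursively. Lemma 6(b) turns it into a constant-factor approximation of $(\hat A\hat A^\top+s^2)^{-1}$. Parts (a) and (b) then give a solver for $(\hat A,s)$. This preconditions $A^\top A+u^2$ with condition number $O(r^2)$. Altogether the solver for $(A,u)$ makes $O(rL^2)\le\rho^{-\beta}$ uses of the recursive one.

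*Cost.* By (2), a matrix at depth $i$ has at most $2CL^2k^2+\rho^im$ nonzeros and at most $2CL^2k+\rho^iN$ rows and columns. The depth is thus at most the least $D$ with $\rho^DN\le k$, and $\rho^{-D}=\tilde O(N/k)$. A solver at depth $i$ has size
$$\tilde O\Big(\sum_{j=i}^D\rho^{-\beta(j-i)}(k^2+\rho^jm)\Big)=\tilde O\big(\rho^im+k^2\rho^{-\beta(D-i)}\big).$$
At $i=0$ this is the claimed size.

There are at most $(CL)^i\le\rho^{-(2\beta-1)i}$ constructions at depth $i$. Apart from its recursive calls, an internal construction takes time within a factor $\mathrm{poly}(L)$ of the size bound at its depth. As $2\beta-1\le\beta$, these times sum to $\tilde O(m+k^{2-\beta}m^\beta)$. The direct inversions cost $\tilde O(k^3(N/k)^{2\beta-1})$ in total. Now apply (1). ∎

**Corollary 9.** *For $\lambda\ge\delta$, a $(1+\varepsilon)$-approximate minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ can be found in $\tilde O(m+k_\lambda^c)$ time, without knowledge of $k_\lambda$.*

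**Proof.** Whatever value of $k$ is used, the construction above returns a correct solver if it halts. So we may try $k=1,2,4,\dots$, each with its time limit.

With $B=A^\top A+\lambda$ and $M'\approx_{1+\zeta}B^{-1}$, return $x=M'A^\top b$. Its excess cost is $(x-x^*)^\top B(x-x^*)\le\zeta^2\|b\|^2$. The optimum is $\lambda b^\top(AA^\top+\lambda)^{-1}b\ge\lambda\|b\|^2/(1+\lambda)$, so a negligible $\zeta$ suffices. ∎

### 2.2 Flat matrices

We next allow many singular values above $t$, provided that no coordinate carries too much of them. For symmetric $H$ and nonnegative diagonal $P$, write $H_P=P^{1/2}HP^{1/2}$.

**Definition 10** (Flatness). A symmetric matrix $H$ is *flat on* $[t,t_0]$ if $\ell_a(H,s)\le e^{12}\,t/s$ for every coordinate $a$ and every $s\in[t,t_0]$.

**Lemma 11.** *Let $H$ be symmetric and $F=|H|^{1/2}(|H|+s)^{-1/2}$. Let $P$, $\Omega$ and $P'=\Omega P$ be nonnegative diagonal matrices. Suppose that $E=F(P-I)F$ and $E'=F(P'-I)F$ have norm at most $1/8$, and that $\|H\|,\|P\|,\|\Omega\|,s,1/s\le e^{O(L)}$. Then $O(L^2)$ uses of a solver for $(H_{P'},s)$, each with $O(\mathrm{nnz}(H_P))$ further operations, give a solver for $(H_P,s)$.*

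**Proof.** Let $\mathrm i=\sqrt{-1}$, $X=s+\mathrm iH_P$ and $X'=s+\mathrm iH_P\Omega$. Since $H_{P'}=\Omega^{1/2}H_P\Omega^{1/2}$, the Woodbury identity gives
$$X'^{-1}=s^{-1}\Big(I-\mathrm iH_P\Omega^{1/2}(s-\mathrm iH_{P'})(H_{P'}^2+s^2)^{-1}\Omega^{1/2}\Big).$$
By Lemma 6(a), $O(L)$ uses of the given solver compute this with negligible error.

We show that the powers of $\Gamma=I-X'^{-1}X=\mathrm iX'^{-1}H_P(\Omega-I)$ decay. Write $H=GSG$, where $G=|H|^{1/2}$ and $S=\operatorname{sign}(H)$, with $\operatorname{sign}(0)=1$. The matrix $\Theta=(s+\mathrm iH)(s+|H|)^{-1}$ has all singular values at least $1/\sqrt2$. So $\Psi=S(\Theta+\mathrm iE'S)^{-1}$ has norm at most 2. Direct multiplication gives
$$X'P^{1/2}GS=P^{1/2}GS\,(s+\mathrm iGP'GS),$$
$$s+\mathrm iGP'GS=(s+|H|)^{1/2}(\Theta+\mathrm iE'S)(s+|H|)^{1/2}.$$
Together these imply $X'^{-1}H_P=P^{1/2}F\Psi FP^{1/2}$. Since $FP^{1/2}(\Omega-I)P^{1/2}F=E'-E$, for $p\ge1$ we have
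$$\Gamma^p=\mathrm i^pP^{1/2}F\big(\Psi(E'-E)\big)^{p-1}\Psi FP^{1/2}(\Omega-I).$$
Therefore $\|\Gamma^p\|\le e^{O(L)}2^{-p}$.

The series $X^{-1}=\sum_{p\ge0}\Gamma^pX'^{-1}$ can thus be cut off after $O(L)$ terms and evaluated by Horner's rule. All powers of $\Gamma$ are bounded by $e^{O(L)}$, so a negligible error in $X'^{-1}$ changes the result negligibly. Finally, $(H_P^2+s^2)^{-1}=s^{-1}\operatorname{Re}X^{-1}$, and averaging our circuit with its transpose makes it symmetric. The whole computation can be restricted to the nonzero rows of $H_P$. ∎

**Lemma 12.** *Let $H$ be a symmetric $N\times N$ matrix with zero diagonal, $O(m)$ nonzeros and $\|H\|\le1$. Let $e^{-O(L)}\le t\le t_0\le1$. Suppose $H$ is flat on $[t,t_0]$ and has at most $k\ge1$ singular values above $t_0$. Then a solver for $(H,t)$ can be constructed in $\tilde O(m+k^c)$ time.*

**Proof.** Let $\pi_a$ be the spectral measure of $|H|$ at $e_a$, so that $f(|H|)_{aa}=\int f\,d\pi_a$. Then $\pi_a(x>u)\le2\ell_a(H,u)$. For $s\in[t,t_0]$ and $F_s=|H|^{1/2}(|H|+s)^{-1/2}$, flatness gives
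$$\|F_se_a\|^2\le\frac1s\int\min\{x,s\}\,d\pi_a=\frac1s\int_0^s\pi_a(x>u)\,du=O(L)\,\frac ts.$$

Choose $r=\mathrm{poly}(L)$ with $CrL^2\le r^{2\beta}$. Put $s_j=r^jt$ for $0\le j\le D$, where $D$ is the last index with $s_D\le t_0$. Let $\alpha_j=\min\{1,CL^2r^{-j}\}$. Draw independent uniform $\xi_a\in[0,1]$, and let $P_j$ have diagonal entries $\mathbf 1[\xi_a\le\alpha_j]/\alpha_j$. The samples are nested, and $P_0=I$.

By Lemma 7, $\|F_{s_j}(P_j-I)F_{s_j}\|\le1/8$ for all $j$. The bound remains true with $F_{s_{j+1}}$ in place of $F_{s_j}$, because the former is the latter times a contraction. So Lemma 11 converts a solver for $(H_{P_{j+1}},s_{j+1})$ into one for $(H_{P_j},s_{j+1})$. Lemma 6(a) converts that into one for $(H_{P_j},s_j)$. Together they make $O(rL^2)\le r^{2\beta}$ uses.

For the last level, let $H'$ be the part of $H$ with singular values at most $t_0$. Then
$$\|H'_{P_D}\|\le\big\||H'|^{1/2}P_D|H'|^{1/2}\big\|\le t_0+(t_0+s_D)/8\le2t_0.$$
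Thus $H_{P_D}$ has at most $k$ singular values above $2t_0$. Theorem 8 gives a solver at that scale, and $O(r)$ uses of it give one at scale $s_D$.

The diagonal of $H$ is zero, so each entry survives to level $j$ with probability $\alpha_j^2$. By Markov's inequality, resampling if necessary, $\mathrm{nnz}(H_{P_j})=\tilde O(r^{-2j}m)$ for all $j$. A level with no entries costs nothing. The total size is
$$\tilde O\Big(\sum_{j\le D}r^{2\beta j}r^{-2j}m+r^{2\beta D}k^{2-\beta}(r^{-2D}m)^\beta\Big)=\tilde O(m+k^{2-\beta}m^\beta).$$
Theorem 8 is invoked only once, so (1) gives the time bound. ∎

### 2.3 Flattening

From now on $H=\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$. Its nonzero singular values are those of $A$, each taken twice. For a threshold $t_0$, the *capped spectrum* of $A$ is $\bar\sigma_i=\min\{\sigma_i,t_0\}$.

**Lemma 13.** *Suppose at most $k\ge1$ singular values of $A$ exceed $t_0\in[\delta,1]$. In $\tilde O(m+k^c)$ time we can compute scales $t_0>t_1>\dots>t_J$ and diagonal matrices $W_0=I,W_1,\dots,W_J$, with $J=O(L^2)$ and $0\prec W_j\preceq I$, such that:*

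*(a) $t_j\le2t_{j+1}$, $t_J$ is negligible, and $W_{j+1}\approx_{e^4}W_j$;*

*(b) we have a solver for $(H_j,t_j)$, where $H_j=W_j^{1/2}HW_j^{1/2}$;*

*(c) at most $\frac2{t_j}\sum_{\sigma_i>t_j}\bar\sigma_i$ diagonal entries of $W_j$ differ from 1.*

**Proof.** Put $t_j=e^{-\eta j}t_0$. Choose $\eta=\Theta(1/L)\le1/4$ and $J$ so that $t_J$ is negligible but $t_J^{-2}\le e^{1/\eta}$.

For $W=\operatorname{diag}(w)$ with $w\in(0,1]^N$, and column $h_a$ of $H$, define
$$\psi_a(w,s)=h_a^\top(HWH+s^2W^{-1})^{-1}h_a,\qquad \Phi_j(w)_a=\max_{i\le j}\frac{t_i}{t_j}\,\psi_a(w,t_i).$$
Then $\ell_a(H_W,s)=w_a\psi_a(w,s)$. Since inversion reverses the semidefinite order,
$$\|\log\Phi_j(w)-\log\Phi_j(w')\|_\infty\le\|\log w-\log w'\|_\infty,\quad \Phi_j\le\Phi_{j+1}\le e^{2\eta}\Phi_j,\quad 0<\Phi_j\le t_j^{-2}. \tag{3}$$

We maintain, for the diagonal $w^j$ of $W_j$, the invariant
$$w^j_a\Phi_j(w^j)_a\le2e^{11}\ \text{ for all }a,\qquad w^j_a\Phi_j(w^j)_a\ge2\ \text{ if }w^j_a<1. \tag{4}$$
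It holds for $j=0$, because leverage scores are at most 1.

Assume (4) for $j$. Then $H_j$ is flat on $[t_i,t_0]$ for every $i\le j$, and by (N3) it has at most $2k$ singular values above $t_0$. Lemma 12 supplies solvers at all these scales, which proves (b). By Lemma 6(c) we can compute a vector $\phi^j$ within a factor $e^\eta$ of $\Phi_j(w^j)$. With $\kappa=2e^5$, set
$$w^{j+1}_a=\min\big\{1,(\kappa/\phi^j_a)^{1-\eta}\big\}.$$

Let $\Delta_j=\|\log w^{j+1}-\log w^j\|_\infty$. We have $\Delta_0=0$. The update is $(1-\eta)$-Lipschitz in $\log\phi$, so (3) gives $\Delta_j\le(1-\eta)(\Delta_{j-1}+4\eta)$ for $j\ge1$. Hence $\Delta_j\le4$, which proves (a).

It follows that $\Phi_{j+1}(w^{j+1})$ is within a factor $e^5$ of $\phi^j$. If $w_a^{j+1}=1$, then $\phi^j_a\le\kappa$. Otherwise $w^{j+1}_a\phi^j_a=\kappa(\phi^j_a/\kappa)^\eta$, which lies in $[\kappa,e\kappa]$ by the last part of (3). This proves (4) for $j+1$.

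For (c), let $\pi_a$ be the spectral measure of $|H_j|$ at $e_a$. For $s\le t_0$ we have $sx^2/(x^2+s^2)\le\min\{x,t_0\}$. So if $w^j_a<1$, then
$$2\le\frac1{t_j}\int\min\{x,t_0\}\,d\pi_a\le1+\frac1{t_j}\int_{x>t_j}\min\{x,t_0\}\,d\pi_a.$$
Sum over these $a$, and use $\sigma_i(H_j)\le\sigma_i(H)$. ∎

## 3 The Regularization Path

Lemma 13 gives a different matrix at each scale. In this section we combine them into a single matrix. Fix $k\ge0$.

**Definition 14** (Fast and solvable). A matrix $M$ of norm at most $e^{\mathrm{poly}(L/\varepsilon)}$ is *fast* if, for each $\zeta\in(0,1/2)$, we can construct a circuit for a matrix within $\zeta$ of $M$ in spectral norm in time $(m+k^c)\,\mathrm{poly}(L,1/\varepsilon,\log(1/\zeta))$. It is *solvable* if, in addition, $(M^\top M+\lambda)^{-1}$ is fast, uniformly for $\lambda\in[\delta,1/\delta]$.

Transposes of fast matrices are fast. So are sums, products and block matrices formed from polynomially many of them, in the sense of the definition. Indeed, for $p$ factors of norm at most $\Lambda\ge1$, accuracy $\zeta/(p(2\Lambda)^p)$ in each factor suffices. We nest these operations only a constant number of times.

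**Lemma 15.** *(a) Let $B,B'\succ0$, with $B$ and $B'^{-1}$ fast and $B\approx_\kappa B'$ for some $\kappa\le\mathrm{poly}(L/\varepsilon)$. Then $B^{-1}$ is fast.*

*(b) If $0\preceq Y\preceq I$ is fast, $q=O(L)$, and $4^{-q}\le\mu\le e^{O(L)}$, then $(Y^{2q}+\mu)^{-1}$ is fast.*

**Proof.** For (a), use $B^{-1}=\sum_{i\ge0}(I-\kappa^{-1}B'^{-1}B)^i\kappa^{-1}B'^{-1}$. The error after $p$ terms is at most $(1-\kappa^{-2})^p\|B^{-1}\|$.

For (b), the case $\mu\ge1$ follows from (a). Otherwise write $\mu=\rho^{2q}$ with $\rho\in[1/2,1]$, and let $\vartheta_j=(2j-1)\pi/(2q)$. Then
$$y^{2q}+\mu=\prod_{j=1}^q\big((y-\rho\cos\vartheta_j)^2+\rho^2\sin^2\vartheta_j\big).$$
For $y\in[0,1]$ each factor lies in $[1/(4q^2),4]$. Invert the factors separately by (a), with $B'=I$. ∎

Let $q=\lceil CL\rceil$, $\chi_t(x)=\big(x^2/(x^2+t^2)\big)^q$, and $t^-=t/\sqrt{2q}$. Using Bernoulli's inequality for the last two bounds,
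$$\chi_t(x)\le2^{-q}\ \text{ if }|x|\le t,\qquad\chi_{t^-}(x)\ge\tfrac12\ \text{ if }|x|\ge t,\qquad|x|\big(1-\chi_t(x)\big)\le\sqrt q\,t. \tag{5}$$
Given one of our solvers for $(M,t)$, Lemma 6(a) shows that $\chi_u(|M|)$ is fast whenever $u$ is within a factor $\mathrm{poly}(L)$ of $t$.

**Lemma 16.** *In $\tilde O(m+k^c)$ time we can find $t_0\in[\delta/2,1]$ such that at most $17(k+1)$ singular values of $A$ exceed $t_0$, and either $t_0\le\delta$ or $\|\bar\sigma\|_g\le4\sqrt q\,\|A-A_k\|_g$ for all $g$.*

**Proof.** Start at $t=1$, and maintain the bound on the number of singular values above $t$. Stop if $t\le\delta$. Otherwise build a solver for $(A,t)$ by Theorem 8. Using $O(L)$ Gaussian vectors [AT11], estimate $\gamma=\operatorname{tr}\chi_{t^-/2}(|A|)$ within a factor of 2, up to negligible additive error. By (5),
$$\tfrac12\#\{\sigma_i>t/2\}\le\gamma\le\#\{\sigma_i>t^-/2\}+\tfrac12.$$
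If the estimate is at most $4(k+1)$, halve $t$ and continue.

Otherwise $\sigma_{2k+1}>t^-/2$, and we stop with $t_0=t$. Then $\bar\sigma_i\le2\sqrt{2q}\,\sigma_{k+i}$ for $i\le k$, and $\bar\sigma_i\le\sigma_i$ for $i>k$. The triangle inequality gives the bound. ∎

**Lemma 17.** *Let $t_0>\delta$ come from Lemma 16, and put $A^\sharp=A\,\chi_{t_0}(|A|)$. We can construct a decomposition*
$$A=A^\sharp+UTV+\Xi$$
*in which $\|\Xi\|$ is negligible, $U$ and $V$ are fast and have norm $\mathrm{poly}(L)$, and $A^\sharp$ and $T$ are solvable. The matrix $T$ is square of order $\tilde O(N)$, and $\|T\|_g\le\mathrm{poly}(L)\|\bar\sigma\|_g$ for all $g$.*

**Proof.** Apply Lemma 13, and define the fast matrices
$$M_j=H_j\chi_{t_j}(H_j),\quad R_j=H_j-M_j,\quad Q_j=\chi_{t_j^-}(H_j),\quad K_j=(I-Q_j)^q.$$
By (5), $\|R_j\|\le\sqrt q\,t_j$ and $\|K_jM_j\|=\|M_jK_j\|\le2^{-q}$. Also $I-K_j=Q_jG_j=G_jQ_j$, where $G_j=\sum_{i<q}(I-Q_j)^i$ has norm at most $q$.

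*Telescoping.* The matrix $A-A^\sharp$ is the upper right block of
$$R_0=\sum_{j<J}(R_j-R_{j+1})+R_J,$$
and $R_J$ is negligible. Fix $j$ and let $D=(W_{j+1}W_j^{-1})^{1/2}$. Then $D$ and $D^{-1}$ have norm $O(1)$, and $H_{j+1}=DH_jD$. Put
$$E=DR_jD-R_{j+1}=M_{j+1}-DM_jD.$$
The first expression shows that $\|E\|=O(\sqrt q\,t_j)$. In the second, $K_{j+1}$ nearly annihilates the first term from the left, and $D^{-1}K_j$ nearly annihilates the second from the right. So $\|K_{j+1}ED^{-1}K_jD\|=O(2^{-q})$. Up to this negligible matrix,
$$R_j-R_{j+1}=(I-D)R_j+DR_j(I-D)+Q_{j+1}G_{j+1}E+K_{j+1}ED^{-1}G_jQ_jD. \tag{6}$$

Let $\Pi_j$ project onto the coordinates where $W_j$ or $W_{j+1}$ differs from 1, so that $I-D=\Pi_j(I-D)=(I-D)\Pi_j$. Each term of (6) contains one factor $R_j$ or $E$, of norm $O(\sqrt q\,t_j)$. Each term therefore has the form $U'T'V'$, where $U'$ and $V'$ are fast and have norm $O(q^{3/2})$. The middle factors $T'$ are, in order,
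$$t_j\Pi_j,\qquad t_j\Pi_j,\qquad t_{j+1}Q_{j+1},\qquad t_jQ_j.$$
Let $T$ be the direct sum of all $4J$ middle factors. Form $U$ by placing the first $n$ rows of the matrices $U'$ side by side, and $V$ by stacking the last $d$ columns of the matrices $V'$. This gives the decomposition.

*Norms.* For $t\le t_0$ we have $t\chi_{t^-}(x)\le\sqrt{2q}\min\{|x|,t_0\}$. By (N3), $\|t_jQ_j\|_g\le2\sqrt{2q}\,\|\bar\sigma\|_g$.

Next let $t=t_{j+1}$. By Lemma 13(c), the rank $p$ of $\Pi_j$ satisfies $pt\le4\sum_{\sigma_i>t}\bar\sigma_i$. For each $i\le p$, the first $i$ entries of $\bar\sigma$ sum to at least $it/4$. Indeed, if $\sigma_i>t$, then each of them is at least $t$. Otherwise they include all entries whose singular value exceeds $t$. By (N1), $\|t_j\Pi_j\|_g\le8\|\bar\sigma\|_g$. Summing over the blocks bounds $\|T\|_g$.

*Solvability.* The blocks $t_j\Pi_j$ are diagonal, and the blocks $t_jQ_j$ are solvable by Lemma 15(b). So $T$ is solvable.

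For $A^\sharp$, put $y=x^2/(x^2+t_0^2)$ and $\mu=\lambda/(t_0^2+\lambda)$. We claim that
$$x^2y^{2q}+\lambda\le(x^2+t_0^2+\lambda)(y^{2q}+\mu)\le(4q+3)(x^2y^{2q}+\lambda). \tag{7}$$
The middle expression exceeds the left one by $\lambda y^{2q}+t_0^2y^{2q}+\mu x^2$. The first of these terms is at most $\lambda$. The second is at most $x^2y^{2q}+4^{-q}$, and $4^{-q}\le\lambda$. The third is at most $4q\lambda$ if $x^2\le4qt_0^2$. Otherwise $y^{2q}\ge1/2$, and it is at most $2x^2y^{2q}$. This proves (7).

Evaluate (7) at $x=|A|$. The left side becomes $A^{\sharp\top}A^\sharp+\lambda$. The two middle factors have fast inverses, by Theorem 8 and Lemma 15(b). Lemma 15(a) completes the proof. ∎

**Theorem 18.** *For every $k\ge0$, in $\tilde O(m+k^c)\,\mathrm{poly}(1/\varepsilon)$ time we can construct a solvable matrix $\tilde A$ with $\tilde O(N)$ rows and columns. Its upper left $n\times d$ block is within $\delta$ of $A$ in every invariant norm, and for all $g$,*
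$$\|\tilde A-(A\oplus0)\|_g\le\varepsilon\|A-A_k\|_g+\delta.$$

**Proof.** If Lemma 16 returns $t_0\le\delta$, then $A$ itself is solvable by Theorem 8. Otherwise apply Lemma 17, and for $\nu=\varepsilon/\mathrm{poly}(L)$ define
$$\tilde A=\underbrace{\begin{bmatrix}I&U\\0&\nu I\end{bmatrix}}_{\mathcal U}\underbrace{\begin{bmatrix}A^\sharp&0\\0&T\end{bmatrix}}_{\mathcal D}\underbrace{\begin{bmatrix}I&0\\V&\nu I\end{bmatrix}}_{\mathcal V}=\begin{bmatrix}A-\Xi&\nu UT\\ \nu TV&\nu^2T\end{bmatrix}.$$
We have $\|\Xi\|_g\le N\|\Xi\|\le\delta$. The other three blocks have total norm at most $\nu\,\mathrm{poly}(L)\|\bar\sigma\|_g$. By Lemma 16, this is at most $\varepsilon\|A-A_k\|_g$ for a suitable $\nu$.

The triangular matrices $\mathcal U,\mathcal V$ and their inverses are fast and have norm $\mathrm{poly}(L/\varepsilon)$. Consequently
$$\tilde A^\top\tilde A+\lambda=\mathcal V^\top\big(\mathcal D^\top\mathcal U^\top\mathcal U\mathcal D+\lambda\mathcal V^{-\top}\mathcal V^{-1}\big)\mathcal V\ \approx_{\mathrm{poly}(L/\varepsilon)}\ \mathcal V^\top(\mathcal D^\top\mathcal D+\lambda)\mathcal V.$$
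The right side has a fast inverse, because $\mathcal D$ is solvable. Apply Lemma 15(a). ∎

## 4 General Regularization: Low-rank Approximation

We now reduce matrix approximation to vector approximation. Part (a) below says that the vector problem has a solution nearly as good as any matrix. Part (b) converts any vector solution back into a matrix. If there is no rank constraint, omit the bracketed phrases and the term $k^c$.

**Theorem 19.** *[Let $k\ge1$.] In $\tilde O(m+k^c)\,\mathrm{poly}(1/\varepsilon)$ time we can compute a nonincreasing vector $s\ge0$ of length $\tilde O(N)$ with the following properties.*

*(a) For every $Z^*$ [of rank at most $k$] there is a vector $0\le z\le s$ [supported on the first $k$ coordinates] such that, for all $g$,*
$$\|z\|_g\le(1+\varepsilon)\|Z^*\|_g,\qquad\|s-z\|_g\le(1+\varepsilon)\|A-Z^*\|_g+\delta.$$

*(b) Given any $0\le z\le s$ [supported on the first $k$ coordinates], we can construct, within the same time bound, circuits that compute matrices $Y$ and $X$ to within $\delta$. Their product $Z=YX$ [has rank $O(k/\varepsilon)$ and] satisfies, for all $g$,*
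$$\|Z\|_g\le(1+\varepsilon)\|z\|_g,\qquad\|A-Z\|_g\le(1+\varepsilon)\|s-z\|_g+\delta.$$
*Moreover, $\|Y\|_F^2+\|X\|_F^2\le2(1+\varepsilon)\|z\|_1$.*

**Proof.** It is enough to obtain factors $1+O(\varepsilon)$. Apply Theorem 18 with a negligible $\delta_1$ in place of $\delta$, and with $k=0$ if there is no rank constraint. Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $\tilde A$. Then $\mu_1\le2$.

*Windows.* Put $u_b=4(1+\varepsilon)^{-b}$, and let $B$ be the last index with $u_Bu_{B+1}\ge\delta_1$. Then $B=O(L/\varepsilon)$ and $u_B$ is negligible. Let $p_b(x)$ be the probability of a majority of heads in $O(L/\varepsilon^2)$ tosses of a coin with bias $x^2/(x^2+u_bu_{b+1})$. Define $\theta_b$ to be 0 on $[0,u_{b+1}]$, 1 on $[u_b,\infty)$, and $p_b$ in between. By Hoeffding's inequality, $\theta_b-p_b$ is uniformly negligible.

For $1\le b\le B$ put
$$\omega_b=\sin(\tfrac\pi2\theta_b)\cos(\tfrac\pi2\theta_{b-1}).$$
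This function vanishes outside $(u_{b+1},u_{b-1})$, and $\omega_b^2=\sin^2(\frac\pi2\theta_b)-\sin^2(\frac\pi2\theta_{b-1})$. Hence $\sum_b\omega_b^2\le1$, with equality on $[u_B,2]$. The numbers $n_b=\sum_i\omega_b(\mu_i)^2$ satisfy
$$\#\{\mu_i\ge u_b\}\le n_1+\dots+n_b\le\#\{\mu_i>u_{b+1}\}. \tag{8}$$

Since $\tilde A$ is solvable, $p_b(|\tilde A|)$ is fast. Taylor series then give circuits for $\omega_b(|\tilde A|)$ with negligible error. Gaussian trace estimation gives each $n_b$ to relative error $\varepsilon/4$ and negligible additive error.

Discard the windows whose estimates are below a negligible cutoff, chosen much larger than that additive error. For the other windows, scale the estimates down to numbers $\hat n_b>0$ with $\hat n_b\le n_b\le(1+\varepsilon)\hat n_b$. From now on, sums over $b$ run over the retained windows. For every $i$, the quantity $\mu_i(1-\sum_b\omega_b(\mu_i)^2)$ is negligible.

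*The vector $s$.* Lay out consecutive intervals $I_b$ of lengths $\hat n_b$, closed on the left and open on the right, starting at 0. Set $s_l=u_{b+1}$ if $l-1\in I_b$, and $s_l=0$ if $l-1$ lies in no interval. If $l-1\in I_b$, then by (8) more than $l-1$ singular values exceed $u_{b+1}$. Hence $s\le\mu$ coordinatewise.

*Proof of (a).* With a rank constraint, take $z=\min\{s,\sigma(Z^*)\}$. Then $s-z\le(\mu-\sigma(Z^*))_+$. By (N2),
$$\|s-z\|_g\le\|\tilde A-(Z^*\oplus0)\|_g\le(1+\varepsilon)\|A-Z^*\|_g+\delta_1.$$

Without a rank constraint, $\|s\|_g\le\|\tilde A\|_g\le(1+2\varepsilon)\|A\|_g$ for all $g$, since $\|A\|_g\ge N^{-1/2}$. By (N1), $s=(1+2\varepsilon)S_0\sigma(A)$ with $S_0$ doubly substochastic. Take $z=(1+2\varepsilon)S_0\min\{\sigma(A),\sigma(Z^*)\}$. The claims follow from (N1) and (N2).

*Proof of (b), without a rank constraint.* Put $y=s-z$, and regard vectors as step functions with value $z_l$ or $y_l$ on $[l-1,l)$. Let $\bar z_b$ and $\bar y_b$ be their averages over $I_b$. The step function of $s$ is at least $u_{b+1}$ on $I_b$, so $\bar z_b+\bar y_b\ge u_{b+1}$. Define
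$$\kappa_b=\frac{\bar z_b}{\bar z_b+\bar y_b},\qquad f=\sum_b\kappa_b\omega_b^2,\qquad\tilde Z=\tilde A\,f(|\tilde A|).$$
The singular values of $\tilde Z$ are $\mu_if(\mu_i)$, and those of $\tilde A-\tilde Z$ are $\mu_i(1-f(\mu_i))$.

Consider the nonnegative matrix
$$S_{il}=\sum_b\omega_b(\mu_i)^2\,\frac{|I_b\cap[l-1,l)|}{\hat n_b}.$$
Its row sums are at most 1 and its column sums at most $1+\varepsilon$. Also $(Sz)_i=\sum_b\omega_b(\mu_i)^2\bar z_b$, and likewise for $y$. Whenever $\omega_b(\mu_i)\ne0$ we have $\mu_i\le(1+\varepsilon)^2(\bar z_b+\bar y_b)$. Therefore
$$\mu_if(\mu_i)\le(1+O(\varepsilon))(Sz)_i,\qquad\mu_i(1-f(\mu_i))\le(1+O(\varepsilon))(Sy)_i+\text{negligible}. \tag{9}$$
By (N1), this gives the required bounds for $\tilde Z$ and $\tilde A-\tilde Z$.

Form $\tilde Y$ by placing the matrices $\sqrt{\kappa_b/u_b}\,\tilde A\,\omega_b(|\tilde A|)$ side by side. Form $\tilde X$ by stacking the matrices $\sqrt{\kappa_bu_b}\,\omega_b(|\tilde A|)$. Then $\tilde Y\tilde X=\tilde Z$. On the support of $\omega_b$, the value $\mu_i$ is within a factor $1+\varepsilon$ of $u_b$. So each of $\|\tilde Y\|_F^2$ and $\|\tilde X\|_F^2$ is at most
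$$(1+\varepsilon)\sum_i\mu_if(\mu_i)\le(1+O(\varepsilon))\|z\|_1.$$

Let $Y$ be the first $n$ rows of $\tilde Y$, and $X$ the first $d$ columns of $\tilde X$. Then $Z=YX$ is a submatrix of $\tilde Z$, and $A-Z$ is within $\delta_1$ of a submatrix of $\tilde A-\tilde Z$. By (N3), all the bounds carry over.

*Proof of (b), with a rank constraint.* Let $K=k+k/\varepsilon$, and suppose that $K\in I_{b_0}$. Windows after $b_0$ already have $\kappa_b=0$. Merge windows $b_0-1$ and $b_0$, if the former is retained, by adding their functions $\omega^2$ and joining their intervals into one interval $I$. Give this window the coefficient $\kappa=0$, and define $S$ using the merged window.

Either $I$ misses $[0,k)$ or it contains $[k,K]$. In both cases, at most an $\varepsilon$ fraction of $I$ lies in $[0,k)$. On the rest of $I$ we have $y=s\ge u_{b_0+1}$. The average of $y$ on $I$ is thus at least $(1-\varepsilon)u_{b_0+1}$, while the window vanishes above $(1+\varepsilon)^3u_{b_0+1}$. So (9) still holds.

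Now $f$ vanishes on $[0,u_{b_0-1}]$. By (8), $\operatorname{rank}\tilde Z\le n_1+\dots+n_{b_0-1}\le(1+2\varepsilon)K$.

If $K$ lies in no interval, set $\kappa_B=0$. This changes the residual negligibly, and (8) with $b=B$ gives the same bound on the rank. ∎

Theorem 4 follows by choosing $z$ to minimize $\|s-z\|_g+\lambda\|z\|_h$ and rescaling $\varepsilon$ and $\delta$.

**Remark 20.** For the spectral loss, take $K=k$ in the last step. Then $\|y\|_\infty\ge s_{k+1}=u_{b_0+1}$, and also $\|y\|_\infty\ge\bar y_b$ for every $b$. So every singular value of the residual is at most $(1+\varepsilon)^3\|y\|_\infty$, up to a negligible term. The rank is at most $(1+2\varepsilon)k$.

## 5 Ridge Low-Rank Approximation

Over factors of unrestricted inner dimension, it is well known (see [ACW17]) that
$$\Delta_*\equiv\min_{Y,X}\ \|YX-A\|_F^2+\lambda\|Y\|_F^2+\lambda\|X\|_F^2=\min_Z\ \|A-Z\|_F^2+2\lambda\|Z\|_*,$$
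where $\|\cdot\|_*$ is the trace norm. The optimal $Z$ replaces each $\sigma_i$ by $(\sigma_i-\lambda)_+$.

**Theorem 21.** *For $\lambda>0$, in $\tilde O(m)\,\mathrm{poly}(1/\varepsilon)$ time we can construct circuits for matrices $Y$ and $X$ whose cost is at most $(1+\varepsilon)\Delta_*$.*

**Proof.** If $\lambda\ge1$, then $Y=X=0$ is optimal. Otherwise $\Delta_*\ge\min\{\sigma_1^2,\lambda\sigma_1\}\ge\lambda/N$.

Apply Theorem 19 without a rank constraint, and take $z=(s-\lambda)_+$. This vector minimizes $\|s-z\|_2^2+2\lambda\|z\|_1$. By part (a), its cost is at most $(1+O(\varepsilon))\Delta_*+O(\delta)$. By part (b), a bound of the same form holds for $Y$ and $X$.

Replacing $Y$ and $X$ by the matrices that the circuits compute changes the cost by at most $\delta\,\mathrm{poly}(N)$. Take $\delta=\varepsilon\lambda/\mathrm{poly}(N)$ and rescale $\varepsilon$. ∎

## 6 Estimation of statistical dimension

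**Theorem 22.** *For $\lambda\ge\delta$, the statistical dimension and all ridge leverage scores of $A$ can be estimated to relative error $\varepsilon$ in $\tilde O((m+k_\lambda^c)/\varepsilon^2)$ time.*

**Proof.** Build a solver for $(A,\sqrt\lambda)$ as in Corollary 9, and apply Lemma 6(c). The scores sum to $\mathrm{sd}_\lambda(A)$. ∎

For fixed $\varepsilon$, the time is nearly linear whenever $k_\lambda\le m^{1/c}$, even if the statistical dimension is proportional to $\min\{n,d\}$.
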